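# WHAT A CHANGE DETECTOR IS WORTH AT EQUAL UPDATE BUDGET IN PIECEWISE-STATIONARY ADAPTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adapter that may be redeployed only $M$ times must decide which apparent shifts deserve an update. Recent experiments on detector-coupled test-time adaptation compare calendars, statistical triggers and fixed cadences at equal update counts, but the accompanying theory has no update budget. We determine the minimax regret of this comparison up to constant factors, for every fixed budget $M$, regime count $K$ and number of false alarms $F$, with convex or strongly convex losses. A perfect detector never changes the power of the horizon $T$. It removes a product of iterated logarithms, which is read off the Engel expansion of $((M\bmod K)+1)/K$. For example, with strongly convex losses, five regimes and $M=6,7,8,9$, known switch times give $\sqrt T$. Without a detector the four rates are $\sqrt{T\log T}$, $\sqrt{T\log\log T}$, $\sqrt{T\log\log\log T}$ and $\sqrt T$. Detection delays as long as $T/\mathrm{polylog}\,T$ leave the rate unchanged, and so do $M\bmod K$ false alarms. With $M$ false alarms the detector's advantage is gone.

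## 1 INTRODUCTION

A provisioning or trading system can test candidate policies in the background, but each replacement of the live policy may need approval or downtime. Suppose replacements are capped, and a newly installed adapter performs a little worse than expected. The environment may have moved, or the training sample may have been unlucky. Ignoring a real shift costs regret, while repairing bad luck spends an update that a later shift may need. An external detector can tell the two cases apart. How much is that information worth?

The question comes from the AdaptiveCMDP paper (Anonymous, 2027). Its experiments hold the number of updates fixed and vary their timing: blind schedules, statistical triggers, or an exogenous calendar. Its theorem concerns a procedure that updates at every step, with a *detector tax* linear in delay and square-root in false alarms. That theorem cannot rank the timing rules. When updates are unlimited, gradient descent with step size $\sqrt{K/T}$ has regret $O(\sqrt{KT})$ without any detector (Zinkevich, 2003), which matches that paper's lower bound for revealed switch times.

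We put the cap into the model and obtain three findings.

1. Blind timing has linear regret. Calendars and data-driven timing share the same power of $T$.
2. The ratio between the latter two is an explicit product of iterated logarithms. For $M\ge K$, it is bounded exactly when $K$ divides $M+1$. Every depth of iteration occurs.
3. Under a cap, delay is nearly free, while a constant number of false alarms brings back the logarithmic factors one at a time.

## 2 RELATED WORK

**Learning with few updates.** Grids with exponents $1/(2-2^{-m})$ come from low-switching and batched bandits (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). Simchi-Levi & Xu (2019) found a floor function of the switching budget in the exponent. Sherman & Koren (2021) treat i.i.d. convex losses with $O(\log T)$ switches. Sima et al. (2026) show that $O(\log T)$ or $O(\log\log T)$ retrainings suffice, depending on the learning curve, and extend their analysis to distribution shifts. For adversarial smooth convex losses, Mhaisen & Iosifidis (2026) bound dynamic regret plus the number of switches by $\widetilde O(\sqrt{KT})$. Our power of $T$ is what the batching literature suggests. Our contribution is the exact remaining factor, which contains the detector's entire effect on the rate.

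**Unknown change points.** With unlimited updates, Gafni et al. (2026) track a piecewise-constant mean with regret $O(K\log T)$ and prove a lower bound of $\Omega(K\log(T/K))$. Triggering on evidence of accumulated regret is an idea we take from Wei & Luo (2021) and Suk & Kpotufe (2022).

**Adaptation penalties.** The principle that a noise event of polynomially small probability can force a logarithmic loss is due to Lepski (1990); see also Brown & Low (1996). It explains the first logarithm below. The deeper ones arise because a bounded number of switches can excuse only a bounded number of such events. We know of no earlier characterization of these factors.

Table 1: Closest positioning.

| | Updates | External detector | Precision |
|---|---|---|---|
| Anonymous (2027) | unlimited | delay, false alarms | no false-alarm lower bound |
| Gafni et al. (2026) | unlimited | none | order-exact for fixed $K$ |
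| Mhaisen & Iosifidis (2026) | charged | none | up to logarithms |
| This paper | capped | delay, false alarms, or none | order-exact for fixed $K,M$ |

## 3 SETTING AND UPDATE-CAPPED FRAMEWORK

The horizon is split into at most $K$ regimes, fixed in advance and hidden from the learner. The targets $Y_1,\dots,Y_T$ are independent, and identically distributed within each regime. At step $t$ the learner deploys $\theta_t\in\mathcal B$ and then observes $Y_t$, hence the whole loss $f_t=f(\cdot\,;Y_t)$. Put

$$\Delta_t(\theta)=\mathbb E f_t(\theta)-\min_{\theta'\in\mathcal B}\mathbb E f_t(\theta'),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\Delta_t(\theta_t).$$

The learner may randomize and compute freely. On every history, $\theta_{t+1}\ne\theta_t$ for at most $M$ values of $t$.

**Assumption 1 (Losses).** *The set $\mathcal B$ is a compact convex subset of a Euclidean space, of diameter at most 1. Each $f_t$ is convex, with subgradients of norm at most 1. In this convex case, set $\alpha=1/2$. In the curved case, each $f_t$ is also $\lambda$-strongly convex for a fixed $\lambda\in(0,1]$, and we set $\alpha=1$.*

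**Detectors.** A $(d,F)$-detector gives each switch $\tau$ its own alarm in $[\tau,\tau+d]$ and raises at most $F$ other alarms. Alarms are unlabelled and counted with multiplicity. Those at time $t$ are seen before $\theta_t$ is chosen, and the history at that point is independent of $(Y_s)_{s\ge t}$. The case $F=\infty$ amounts to having no detector. The learner knows $\mathcal B,f,T,K,M,F$.

**Budget arithmetic.** Assume $M\ge K$; smaller budgets are covered by Proposition 5. Let $L_1=\log T$ and $L_{k+1}=\log L_k$. Define

$$m=\lfloor M/K\rfloor,\qquad w=(M\bmod K)+1,\qquad \gamma_j=1+\alpha+\dots+\alpha^j,\qquad\gamma=\gamma_m,$$

so that $M+1=mK+w$. Run the recursion

$$w_1=w,\qquad w_{k+1}=w_k-(K\bmod w_k).\tag{1}$$

It decreases until it reaches a divisor of $K$ and then stays there. Up to that point, $w_k/K$ are the remainders in the Engel expansion of $w/K$ (see Erdős & Shallit, 1991). For $l\ge0$ let

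$$k_l=\min\{k\ge1:(l+1)w_k\le K\},$$

with $\min\emptyset=\infty$. Thus $k_0=1$. Let $h$ be the largest $l\in\{0,\dots,m\}$ such that $k_l<\infty$ and $\sum_{j=0}^{l-1}w_{k_j}\le F$. Finally, set

$$X=\prod_{l=1}^{h}L_{k_l}^{\alpha^l},\qquad d_T=T/L_1^{\gamma-1}.\tag{2}$$

**The escalation rule.** Our learner uses two standard tools, specified in Appendix A. A *trainer* turns $N$ samples from one regime into an adapter with gap at most $(C_0x/N)^\alpha$, except with probability $e^{-2x}$. An undeployed *shadow learner* $u_t$ supplies the regret estimate $\widehat S(J)=\sum_{t\in J}(f_t(\theta_t)-f_t(u_t))$.

Set $r=(ATX)^{1/\gamma}$ for a large constant $A\ge1$. Add a fictitious switch and its alarm at time 1. Start from any adapter and proceed in rounds, holding the adapter fixed within each round.

1. **Measure.** Continue until $\widehat S$ over this phase reaches $r$, and let $n$ be the phase length. If the current adapter was trained on $N^-$ samples, the round's *surprise* is
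$$y=\max\{1,\ (N^-/C_0)\,(r/(2n))^{1/\alpha}\}.$$
For the initial adapter, $y=\infty$. Call the round *slow* if $n\ge d_T$.
2. **Wait** for $n$ steps.
3. **Escalate.** The *kept* rounds are the completed rounds and the current one. Cut them into *blocks* after each slow round. Choose the smallest $z\ge1$ such that:
   - at most $K$ kept surprises exceed $z$;
   - if this round is slow and $F<\infty$, at most $a$ surprises in its block exceed $z$. Here $a$ counts the alarms since the waiting phase of the previous block's last round ended, or all alarms so far in the first block.
4. **Train** on the next $N=\lceil ne^z\rceil$ samples. This completes the round, and the result is deployed.

If $\widehat S$ over the waiting phase reaches $5r$, or $\widehat S$ over the training phase reaches $10re^z$, the round is aborted. Its surprise is discarded and a new round starts without an update. If an $(M+1)$-th round completes, the rule *overflows* and keeps its old adapter to the end.

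## 4 MAIN RESULTS

Constants may depend on $K,M,\lambda$, but not on $T$ or the dimension. All statements are for sufficiently large $T$.

**Theorem 2 (Update-capped regret).** *For every $F\in\{0,1,\dots,\infty\}$ and every $(d,F)$-detector with $d\le d_T$, the escalation rule satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le C\,(TX)^{1/\gamma}.$$

*When $F=\infty$, it uses no alarms.*

**Theorem 3 (Matching lower bound).** *In each case of Assumption 1 there is a pair $(\mathcal B,f)$ in dimension $m+1$ with the following property. For every $F$ and every learner, some environment with at most $K$ regimes and a $(0,F)$-detector forces*

$$\mathbb E[\mathrm{Reg}(T)]\ge c\,(TX)^{1/\gamma}.$$

*For $F=0$, this holds even if the switch times are disclosed in advance.*

**Corollary 4 (The worth of a detector).** *Let $M\ge K$ and $d\le d_T$.*

1. *A calendar of the true switch times gives minimax regret $\Theta(T^{1/\gamma})$. So does any detector with $F\le M\bmod K$.*
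2. *If $K$ divides $M+1$, this rate needs no detector. Otherwise, $F=(M\bmod K)+1$ already costs an unbounded factor.*
3. *If $F\ge mw$, and in particular if $F\ge M$, the minimax rate is the detector-free rate.*
4. *For $K=2^k$ with $k\ge1$, and $M=2K-2$, the detector-free rate is $T^{2/3}L_k^{1/3}$ in the convex case and $\sqrt{TL_k}$ in the curved case.*

**Proposition 5 (Linear regimes).** *The minimax regret is $\Theta(T)$ if $M<K$, even with a calendar. It is also $\Theta(T)$ if $K\ge2$ and the $M$ permitted update times are drawn independently of the environment and the alarms.*

Table 2: Minimax rates for five regimes and curved losses.

| $M$ | $w_1,w_2,\dots$ | Calendar | No detector | Values of $F$ that add a factor |
|---|---|---|---|---|
| 5 | 1 | $T^{1/2}$ | $(TL_1)^{1/2}$ | 1 |
| 6 | 2, 1 | $T^{1/2}$ | $(TL_1)^{1/2}$ | 2 |
| 7 | 3, 1 | $T^{1/2}$ | $(TL_2)^{1/2}$ | 3 |
| 8 | 4, 3, 1 | $T^{1/2}$ | $(TL_3)^{1/2}$ | 4 |
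| 9 | 5 | $T^{1/2}$ | $T^{1/2}$ | none |
| 10 | 1 | $T^{1/3}$ | $(TL_1^2)^{1/3}$ | 1, 2 |
| 11 | 2, 1 | $T^{1/3}$ | $(TL_1L_2)^{1/3}$ | 2, 4 |
| 12 | 3, 1 | $T^{1/3}$ | $(TL_2^2)^{1/3}$ | 3, 4 |

**Remark 6 (Why delay is cheap).** The learner notices harmful shifts from its own losses. It needs the detector only to decide whether a small gap deserves an extra update, and small gaps can wait. This is consistent with the linear delay lower bound of Anonymous (2027), in whose construction only the detector carries information about the new regime.

## 5 PROOF SKETCHES

**Theorem 2.** Each switch explains at most one surprise, and unexplained surprises have exponential tails. The level $z$ is bounded by the largest unexplained surprise, so multiplying the tolerance by $e^z$ costs a constant factor in expectation. Overflow requires $w$ stretches that each use $m+1$ updates instead of $m$. Every such stretch needs large surprises, and too many large surprises raise $z$. A pigeonhole argument finds $w_2$ stretches whose remaining surprises are $O(L_2)$, then $w_3$ whose remaining surprises are $O(L_3)$, and so on. This produces (1).

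**Theorem 3.** We build a stream with $M+1$ windows, each introducing a fresh hidden sign. With constant probability the learner is wrong throughout one of them. The stream has too many switches, so we make some of them real and pay for the others by a change of measure. The window sizes are arranged by (1) so that, whichever window is neglected, an affordable choice exists. Full proofs are in the appendix.

## 6 DISCUSSION

At equal update budget, reacting to data gives a polynomial gain over a blind schedule. Knowing the switch times adds at most a polylogarithmic gain. The detector's role is to certify that a disappointing adapter reflects a real change, which is why its false alarms matter more than its speed.

**Limitations.** The rates are asymptotic in $T$ with $K$ and $M$ fixed. Deep iterated logarithms are numerically negligible, and the theorems do not rank particular algorithms at practical horizons. We use a hard cap, a known bound $K$, worst-case placement of false alarms, and fully observed targets that do not respond to the adapter. For $d>d_T$, we only know that the rate lies between Theorem 3 and the detector-free rate. Constraints enter only through $\mathcal B$, and no claim is made about CMDP value. There are no experiments.

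---

# APPENDIX

## A Standing conventions and tools

The symbols $\lesssim,\gtrsim,\asymp$ hide constants that depend only on $K,M,\lambda$, and never on $A$. Put $s_k=\lfloor K/w_k\rfloor-1$. Then

$$k_l\le k\iff l\le s_k,\qquad K=(s_k+1)w_k+(w_k-w_{k+1}).\tag{3}$$

Recursion (1) stabilizes by index $K$, so only $L_1,\dots,L_{K+1}$ occur. We take $T$ large enough that all of them are large.

For predictable $p_t,q_t\in\mathcal B$, the variable $D_t=f_t(p_t)-f_t(q_t)$ satisfies $|D_t|\le\|p_t-q_t\|\le1$. Its conditional mean is $\bar D_t=\Delta_t(p_t)-\Delta_t(q_t)$. Fix real weights $\omega_t$ and $\nu>0$. Hoeffding's lemma and Markov's inequality give, with probability at least $1-\delta$,

$$\sum_t\omega_t(\bar D_t-D_t)\le\frac\nu2\sum_t\omega_t^2\|p_t-q_t\|^2+\frac{\log(1/\delta)}\nu.\tag{4}$$

Let $v_t$ be a fixed minimizer for the regime containing $t$. In the curved case, $\Delta_t(\theta)\ge\frac\lambda2\|\theta-v_t\|^2$.

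**Lemma 7 (Trainer).** *From $N$ samples of one regime, one can compute $\hat\theta\in\mathcal B$ such that $\Pr(N\Delta(\hat\theta)^{1/\alpha}>C_0x)\le e^{-2x}$ for all $x\ge1$. Here $C_0=9$ in the convex case and $C_0=20/\lambda$ in the curved case.*

*Proof.* This is standard (Lacoste-Julien et al., 2012; Harvey et al., 2019). Let $p_t$ be projected subgradient iterates and $q_t=v_t$.

In the convex case, step size $N^{-1/2}$ gives $\sum D_t\le\sqrt N$. Apply (4) with $\omega_t=1$, $\nu=2\sqrt{x/N}$ and $\delta=e^{-2x}$. The average iterate then has gap at most $3\sqrt{x/N}$.

In the curved case, step size $2/(\lambda(t+1))$ gives

$$D_t\le\frac1{\lambda(t+1)}+\frac{\lambda(t-1)}4\|p_t-v_t\|^2-\frac{\lambda(t+1)}4\|p_{t+1}-v_t\|^2.$$

Multiplying by $t$ and summing yields $\sum tD_t\le N/\lambda$. Apply (4) with $\omega_t=t$ and $\nu=\lambda/(2N)$. Its quadratic term is at most $\frac12\sum t\Delta(p_t)$, so $\sum t\Delta(p_t)\le10Nx/\lambda$. The average with weights proportional to $t$ has gap at most $20x/(\lambda N)$. □

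**Lemma 8 (Monitor).** *Write $S(J)=\sum_{t\in J}\Delta_t(\theta_t)$. There is a shadow learner for which the event*

$$\mathcal E=\{|\widehat S(J)-S(J)|\le S(J)/2+r/4\ \text{ for all intervals }J\}$$

*has probability at least $1-2/T$.*

*Proof.* In the convex case, use projected subgradient descent with step size $T^{-1/2}$. Its regret on every interval is at most $\sqrt T$. Set $H=\sqrt T\log T$.

In the curved case, the losses are $\lambda$-exp-concave and gradient descent has static regret $O(\lambda^{-1}\log T)$ (Hazan et al., 2007). For $\lambda$-exp-concave losses, Follow-the-Leading-History attains its base algorithm's regret bound on every interval, up to an additive $O(\lambda^{-1}\log T)$ (Hazan & Seshadhri, 2009). Use that algorithm and set $H=\log T$.

In both cases $\sum_{t\le T}(f_t(u_t)-f_t(v_t))\lesssim H$. Also $H=o(r)$, because $\gamma<2$ in the convex case.

Apply (4) with $\omega=\pm\mathbf 1_J$ and $\delta=1/(2T^3)$. Take $\nu=T^{-1/2}$ in the convex case and $\nu=\lambda/4$ in the curved case. With probability at least $1-1/T$, every interval $J$ satisfies

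$$\Big|\sum_J(D_t-\bar D_t)\Big|\le\frac12\sum_J\big(\Delta_t(p_t)+\Delta_t(q_t)\big)+O(H).$$

The choice $(p,q)=(u,v)$ gives $\sum_{t\le T}\Delta_t(u_t)\lesssim H$. Since gaps are nonnegative, the choice $(p,q)=(\theta,u)$ then gives the claim. □

## B The counting lemma

**Lemma 9.** *For $i=1,\dots,w$, let $L_1\ge x_{i1}\ge\dots\ge x_{im}\ge1$, let $z_i\ge1$, and put $\Pi_i=\prod_lx_{il}^{\alpha^l}$. Suppose that:*

*(a) for every nonempty set $I$ of rows, at most $K-|I|$ entries in those rows exceed $z_{\max I}$;*

*(b) at most $\phi_i$ entries of row $i$ exceed $z_i$, for integers $\phi_i\ge0$ with $\sum_i\phi_i\le F$.*

*Then some row satisfies $\Pi_i\le C_1Xe^{z_i}$, where $C_1$ is a constant.*

*Proof.* Suppose every row has $\Pi_i>C_1Xe^{z_i}$, with $C_1\ge1$. The implied constants below do not depend on $C_1$. We construct nested sets $I_k$ of $w_k$ rows such that

$$x_{il}\lesssim L_{\min(k_l,k)}\qquad(i\in I_k,\ 1\le l\le m).\tag{5}$$

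Take $I_1=\{1,\dots,w\}$.

*Inductive step, valid whenever $s:=s_k\le h$.* Put $z=z_{\max I_k}$. By (3) and (5), the first $s$ factors of $\Pi_i$ have product $O(X)$ for $i\in I_k$. Hence $\Pi_i\lesssim XL_k^m$, which forces $z\lesssim L_{k+1}$.

Every row of $I_k$ has at least $s$ entries above $z$. Otherwise $s\ge1$ and $x_{il}\le z$ for $l\ge s$, so

$$\Pi_i\lesssim XL_{k_s}^{-\alpha^s}z^m\lesssim XL_k^{-\alpha^s}L_{k+1}^m=o(X),$$

a contradiction.

By (a) and (3), at most $sw_k+(w_k-w_{k+1})$ entries in these rows exceed $z$. Therefore at least $w_{k+1}$ rows have exactly $s$ such entries. Choose $I_{k+1}$ among them. Their entries with $l>s$ are at most $z\lesssim L_{k+1}$, which proves (5) for $k+1$.

*An observation.*

$$\text{If } i\in I_k\text{ and }0\le l\le\min(h,s_k),\text{ then row }i\text{ has more than }l\text{ entries above }z_i.\tag{6}$$

Otherwise (5) gives $\Pi_i\lesssim Xz_i^m\lesssim Xe^{z_i}$, which is impossible for large $C_1$.

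*Conclusion.* The construction reaches $I_{k_h}$, because $s_k<h$ for $k<k_h$. By maximality of $h$, one of three cases holds.

- **$h=m$.** Then (6) with $l=m$ is impossible.
- **$\sum_{l=0}^hw_{k_l}>F$.** By (6) and (b), $\phi_i>l$ for every $i\in I_{k_l}$ and $l\le h$. Thus $\sum_i\phi_i\ge\sum_{l=0}^h|I_{k_l}|>F$, contradicting (b).
- **$k_{h+1}=\infty$.** Then $s_k\le h$ for all $k$, so the construction continues to an index with $w_{k+1}=w_k$. There every row of $I_k$ has exactly $s_k$ entries above $z_{\max I_k}$. The row $\max I_k$ contradicts (6). □

## C Proof of Theorem 2

**Step 1: there are few rounds.** Increments of $\widehat S$ are at most 1, so every finished measuring phase has $n\ge r$ and $\widehat S\in[r,r+1]$. On $\mathcal E$, its true regret lies in $[r/2,3r]$.

Suppose a round stays within one regime. Its waiting phase then has $S\le3r$, and its training phase has $S\le6re^z$. On $\mathcal E$, neither abort threshold is reached. Thus there are at most $K-1$ aborts and at most $M+K$ rounds.

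**Step 2: escalation is cheap.** Suppose round $j$ reaches a training phase whose planned window lies in one regime. Let $\hat\theta$ be the trainer's output on that window, whether or not the phase is aborted, and set

$$\Xi_j=\max\{1,N\Delta(\hat\theta)^{1/\alpha}/C_0\}.$$

In all other cases set $\Xi_j=1$. The window is chosen before its samples are seen. By Lemma 7, $\Xi=\max_{j\le M+K}\Xi_j$ therefore satisfies

$$\Pr(\Xi>x)\le(M+K)e^{-2x}\quad(x\ge1),\qquad\mathbb Ee^\Xi\lesssim1.\tag{7}$$

A round's *span* runs from the start of the training phase that produced its adapter to the end of its own measuring phase. For the initial adapter, it starts at time 1. Kept rounds have disjoint spans.

Call a round *clean* if its span contains no switch. On $\mathcal E$, the adapter of a clean round has gap at least $r/(2n)$ in the regime where it was trained. Hence its surprise is at most $\Xi$. At most $K$ kept rounds are unclean, counting the fictitious switch.

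For a block ending in a slow round, its *period* runs from the start of its first span to the end of its last waiting phase. Periods are disjoint, and $a$ is the number of alarms in the period. The last wait has length at least $d_T\ge d$, so every switch in one of the block's spans has its alarm in the period. Hence at most $a$ rounds of the block are unclean.

It follows that $\Xi$ meets both requirements on $z$, so $z\le\Xi$ in every round. The phase thresholds bound $\widehat S$ over a round by $17re^\Xi$. On $\mathcal E$, each round therefore has regret at most $40re^\Xi$.

**Step 3: overflow requires many long runs.** Work on $\mathcal E\cap\{\Xi\le L_1\}$, and suppose $M+1$ rounds complete. From now on, index only those rounds. The definition of surprise and $N_{j-1}\ge n_{j-1}$ give

$$n_j\ge r,\qquad n_je^{z_j}\le T,\qquad n_j\gtrsim r\,(n_{j-1}/y_j)^\alpha\quad(j\ge2).\tag{8}$$

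Call a round *loud* if $y_j>L_1$ and *quiet* otherwise. Loud rounds are unclean, so their number is $K-p$ for some $p\ge0$. The first round is loud. A *run* consists of a loud round and all quiet rounds before the next loud one.

Suppose a run has at least $m+1$ rounds. Sort its first $m$ quiet surprises as $x_1\ge\dots\ge x_m$, and put $\Pi=\prod_lx_l^{\alpha^l}\le L_1^{\gamma-1}$. Iterate (8), noting that sorting can only increase the weighted product. The run's $(m+1)$-th round then has

$$n\gtrsim r^\gamma/\Pi=ATX/\Pi.\tag{9}$$

For large $A$, that round is slow.

A slow round cannot be followed by a quiet one. Indeed, (8) would give the latter $n\gtrsim r(d_T/L_1)^\alpha$, which exceeds $T$ because $1/\gamma+\alpha>1$.

So every run has at most $m+1$ rounds. Call it *long* if it has exactly $m+1$. A long run has just one slow round, its last, and is therefore the final part of a block. Distinct long runs lie in distinct blocks. Counting rounds gives

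$$mK+w\le m(K-p)+\#\{\text{long runs}\},$$

so there are at least $w+p$ long runs. By (8) and (9), each satisfies

$$\Pi\gtrsim AXe^z,\tag{10}$$

where $z$ is the level of its last round.

**Step 4: these runs cannot exist.** Suppose first that $F<\infty$. Assign to each loud round the alarm of one switch in its span. That alarm lies in the period of the round's own block, or after all periods if the block is unfinished. There are at most $K+F$ alarms, so at most $F+p$ are unassigned.

For a long run, let $\phi$ be the number of unassigned alarms in its block's period. This is $a$ minus the number of loud rounds in the block. Every loud surprise exceeds $z$, since $z\le\Xi\le L_1$. Hence at most $\phi$ quiet surprises of the run exceed $z$.

Discard the $p$ long runs with the largest $\phi$. The remaining values sum to at most $F$: either each discarded value is positive, or each remaining value is zero. Keep $w$ of the remaining runs in chronological order. If $F=\infty$, keep any $w$ long runs and take $\phi=m$.

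The sorted quiet surprises of these runs form an array satisfying condition (b) of Lemma 9. For condition (a), consider the last round of run $\max I$. At most $K$ surprises up to that round exceed its level, and the $|I|$ loud surprises of the runs in $I$ are among them. Lemma 9 now contradicts (10) when $A$ is large.

Thus overflow is impossible on $\mathcal E\cap\{\Xi\le L_1\}$. By (7) and Lemma 8,

$$\mathbb E[\mathrm{Reg}(T)]\le40(M+K)\,r\,\mathbb Ee^\Xi+T\Big(\frac2T+\frac{M+K}{T^2}\Big)\lesssim r.\qquad\square$$

## D Proof of Theorem 3

**Step 1: the losses.** Let $b=1/(2\sqrt{m+1})$ and $\mathcal B=[-b,b]^{m+1}$. Targets have independent coordinates in $\{-b,b\}$. A coordinate has *bias* $\mu$ if its mean is $b\mu$. Use $f(\theta;Y)=-\langle\theta,Y\rangle$ in the convex case. In the curved case, use the Gaussian log loss $\frac12\|\theta-Y\|^2$. Assumption 1 holds. In both cases, if coordinate $l$ has bias $\mu$, then

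$$\mu\theta_l\le0\quad\Longrightarrow\quad\Delta(\theta)\ge\tfrac12b^2|\mu|^{2\alpha}.\tag{11}$$

**Step 2: an array.** Put $\kappa=k_h$. For $i\le w$, let $k(i)$ be the largest $k\le\kappa$ with $i\le w_k$. Row $i\le w$ has $m_i=m$ entries. *Mark* entry $(i,l)$ if $l\le h$ and $k_{l-1}\le k(i)$, and give it *depth* $\min(k_l,k(i))$. Column $l\le h$ has $w_{k_{l-1}}$ marks, so there are at most $F$ marks in all. Rows $w<i\le K$ have $m_i=m-1$ entries, all unmarked.

For a small constant $\eta\in(0,1)$ chosen below, set $x_{il}=\eta L_{\mathrm{depth}}$ at marked entries and $x_{il}=1$ elsewhere. Put $\Pi_i=\prod_{l\le m_i}x_{il}^{\alpha^l}$.

**Step 3: a reference stream.** There are $K$ consecutive stages. Stage $i$ consists of windows labelled $l=m_i+1,m_i,\dots,1$ in chronological order. Define their biases and lengths by

$$r_i=(c_0T\Pi_i)^{1/\gamma_{m_i}},\qquad\mu_{i,m_i+1}=\frac1{i+1},$$

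$$t_{il}=\lceil r_i\mu_{il}^{-2\alpha}\rceil,\qquad\mu_{il}^2=\frac{x_{il}}{t_{i,l+1}}\quad(l\le m_i).$$

For large $T$, the lengths increase polynomially from one window to the next within a stage, and $\mu_{il}=o(1)$ for $l\le m_i$. Unrolling the recursion gives $t_{i1}\asymp r_i^{\gamma_{m_i}}/\Pi_i=c_0T$. Choose $c_0$ so that each stage has length at most $T/K$. The number of windows is $w(m+1)+(K-w)m=M+1$.

Given signs $\sigma_{il}\in\{\pm1\}$, define $\mathsf Q_\sigma$ as follows. In stage $i$, coordinate $l$ has bias $\sigma_{il}\mu_{il}$ from the start of window $(i,l)$ to the end of the stage. All other biases are zero. The final law continues to time $T$. Alarms occur at the starts of stages $2,\dots,K$ and at the starts of marked windows.

Draw the signs independently and uniformly. At the first step $t$ of window $(i,l)$, the sign $\sigma_{il}$ is independent of the history and of all earlier signs. So $\sigma_{il}\theta_{t,l}\le0$ with conditional probability at least $1/2$. This happens in all windows with probability at least $2^{-(M+1)}$.

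The cap forces the adapter to be constant on at least one window. Hence there are a fixed $\sigma$ and a window $(i,l)$ for which

$$E=\{\sigma_{il}\theta_{t,l}\le0\text{ throughout window }(i,l)\}$$

satisfies $\mathsf Q_\sigma(E)\ge q:=2^{-(M+1)}/(M+1)$.

**Step 4: a legal environment.** Declare some marked entries in rows $1,\dots,i$ to be *real*, subject to

$$i+\#\{\text{real entries}\}\le K.\tag{12}$$

Define $\mathsf P$ by modifying the first $i$ stages of $\mathsf Q_\sigma$: for every non-real entry, switch its coordinate on at the start of its stage. Keep the same alarms through stage $i$. After that stage, freeze the law and raise no alarms.

By (12), $\mathsf P$ has at most $K$ regimes. Each switch has an immediate alarm. False alarms occur only at marks, so there are at most $F$.

Let $\bar x\ge1$ bound the non-real entries in rows $1,\dots,i$. A non-real entry $(i',l')$ makes the two laws differ in one coordinate for at most $m\,t_{i',l'+1}$ steps. Each step contributes relative entropy $-\frac12\log(1-\mu_{i'l'}^2)\le\mu_{i'l'}^2$. Thus, through stage $i$,

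$$\mathrm{KL}(\mathsf Q_\sigma\|\mathsf P)\le m^2K\bar x.$$

Data processing gives $\mathsf Q_\sigma(E)\log(1/\mathsf P(E))\le\mathrm{KL}+\log2$. Together with (11), this yields

$$\mathbb E_{\mathsf P}[\mathrm{Reg}(T)]\gtrsim r_i\,e^{-C_2\bar x},\qquad C_2=m^2K/q.\tag{13}$$

Fix $\eta$ so that $C_2\eta<\min\{\alpha^m/\gamma,\ 1/\gamma_{m-1}-1/\gamma\}$.

**Step 5: choosing the real entries.** There are three cases.

*Case $i>w$.* Declare no entry real and take $\bar x=\eta L_1$. Then (13) is of order $T^{1/\gamma_{m-1}-C_2\eta}$, which exceeds $(TX)^{1/\gamma}$ for large $T$.

*Case $i\le w$ and $k(i)=\kappa$.* Declare all marks in rows $1,\dots,i$ real. Each of these rows has $h$ marks, and $i(h+1)\le w_\kappa(h+1)\le K$, so (12) holds. Here $\bar x=1$ and $\Pi_i\asymp X$. Thus (13) gives the claim.

*Case $i\le w$ and $k:=k(i)<\kappa$.* Now $s:=s_k<h$ and $w_{k+1}<i\le w_k$. Declare real the marks of depth at most $k$ in rows $1,\dots,i$. Rows up to $w_{k+1}$ have $s$ such marks, and the other rows up to $i$ have $s+1$. By (3),

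$$i+\#\{\text{real entries}\}\le(s+1)w_k+(w_k-w_{k+1})=K.$$

We may take $\bar x=\eta L_{k+1}$. Row $i$ has marks of depths $k_1,\dots,k_s,k$. Each factor of $X$ with index above $s$ is at most $L_{k+1}$, so $\Pi_i\gtrsim XL_k^{\alpha^m}/L_{k+1}^m$. Therefore (13) is at least a constant times

$$(TX)^{1/\gamma}\,L_k^{\alpha^m/\gamma-C_2\eta}\,L_{k+1}^{-m/\gamma},$$

which is at least $(TX)^{1/\gamma}$ for large $T$.

Finally, if $F=0$ there are no marks. We may then retain all $K$ stages in $\mathsf P$, each with its coordinates switched on from its start. The switch times are the fixed stage boundaries, so disclosing them does not affect the argument. □

## E Remaining proofs

*Proof of Corollary 4.* If $F<w$, then $h=0$. If $w=K$, then $w_k=K$ for all $k$, so $k_1=\infty$ and again $h=0$. If $w<K$, recursion (1) ends at a proper divisor of $K$. Then $k_1<\infty$, and $F\ge w$ gives $h\ge1$. This proves parts 1 and 2.

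Part 3 follows from $\sum_{j<l}w_{k_j}\le mw\le M$ for $l\le m$.

In part 4, $m=1$ and $K-w_1=1$. While $w_j>K/2$, we have $K-w_{j+1}=2(K-w_j)$. Hence $k_1=k$. □

*Proof of Proposition 5.* The upper bound is $T$. For the lower bound, use the one-dimensional version of the losses in Appendix D and $M+1$ consecutive windows of length $\lfloor T/(M+1)\rfloor$.

If $M<K$, make each window a regime, and give window $i$ bias $\pm1/(i+1)$ with independent uniform signs. As in Step 3 of Appendix D, the adapter has the wrong sign throughout some window with probability at least $2^{-(M+1)}$.

For blind timing, some fixed window has no permitted update inside it with probability at least $1/(M+1)$. Use bias zero before that window and a uniformly random bias $\pm1/2$ from its start. The adapter has the wrong sign throughout it with probability at least $1/(2(M+1))$.

In both cases, (11) gives expected regret $\Omega(T)$. □
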